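# Sharp Limits on the Concavity of the Price of Perturbation of a Concave Reference Utility Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks how concave the price of perturbation can be. A decision maker maximizes the worst expected utility over all increasing concave functions within $L^2$ distance $\epsilon$ of an increasing concave reference. The decision problem is convex and has finitely many scenarios. For one attribute and the uniform measure, we prove that the price, known to be concave in $\epsilon$, is convex in $\epsilon^{2/3}$. Up to scaling and uniform approximation, it obeys no other restriction. In this setting, misjudging $\epsilon$ by a factor of two raises the worst-case loss by less than 9%. The convexity follows from joint concavity of the robust objective in the decision and a power of $\epsilon$, which we prove for several attributes, $L^q$ norms and power-concave densities. For a fixed single-attribute lottery, with monotonicity not imposed, the exponent $2/3$ holds for all references and lotteries exactly when the density to the power $-1/4$ is convex. If the normalization and symmetry conditions of Hu (2013) are added, the single-attribute results hold below an explicit tolerance, and some such restriction is necessary.

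**Key Words:** Expected Utility Maximization, Robust Optimization, Price of Robustness, Sensitivity Analysis, Brunn–Minkowski Inequality

## 1 Introduction

An elicited utility function is never exact. Preference robust optimization responds by evaluating each decision with the least favorable member of a set of utilities (see e.g. Armbruster and Delage (2015) and Hu and Mehrotra (2015)). Hu (2013) takes this set to be a shape-preserving $L^2$ neighborhood of a reference utility. Later models use Kantorovich balls (Liu et al. (2021) and Wu and Xu (2022)) or several attributes (Wu et al. (2023)). The radius of such a neighborhood is seldom known accurately, so its effect on the outcome matters.

Theorem 2.5 of Hu (2013) states that the price of perturbation is increasing and concave in the radius. This leaves room for a price that rises steeply and then flattens at once, in which case a small error in the radius could lead to a poor decision. We ask whether that can happen, and which concave functions actually occur as prices.

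We consider the framework

$$\max_{x\in\mathcal X} f(x,\epsilon),\qquad f(x,\epsilon):=\min_{u\in\mathcal U(\epsilon)}\sum_{k=1}^K p_k\,u(\xi_k(x)).\tag{1}$$

Here $\xi_k(x)$ is the payoff in scenario $k$, concave in $x$, and $p_k>0$ is its probability. The region $\mathcal U(\epsilon)$ consists of the increasing concave functions within $L^q(\mu)$ distance $\epsilon$ of an increasing concave reference $u_r$. The worst-case loss of a decision and the price of perturbation are

$$L(x,\epsilon):=\max_{x'\in\mathcal X}f(x',0)-f(x,\epsilon),\qquad \Pi(\epsilon):=\min_{x\in\mathcal X}L(x,\epsilon).\tag{2}$$

Our results are as follows.

1. With $d$ attributes and uniform $\mu$, the objective $f$ is jointly concave in $(x,\epsilon^{q/(d+q)})$, although it is convex in $\epsilon$. Hence $\Pi$ is convex in $\epsilon^{q/(d+q)}$. Power-concave densities are allowed with a smaller exponent (Theorem 3.2). This gives bounds on the cost of a wrong radius that do not depend on the reference or the payoffs (Corollary 3.3).
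2. For $d=1$, $q=2$ and uniform $\mu$, every continuous increasing function that vanishes at $0$, is concave in $\epsilon$ and is convex in $\epsilon^{2/3}$ is a uniform limit of rescaled prices (Theorem 3.6).
3. For $d=1$, $q=2$, a fixed lottery and no monotonicity constraint, the exponent $2/3$ is always valid if and only if the density $m$ of $\mu$ has $m^{-1/4}$ convex (Theorem 4.3). Every log-concave density qualifies.

Hu's model also has normalization and symmetry conditions. Proposition 2.2 gives an explicit range of tolerances in which they do not affect the price. We do not treat nonconcave references or discrete $\mu$.

The closest earlier result that we know comes from statistics, where the price of a fixed lottery is a local modulus of continuity in the sense of Cai and Low (2015). Cai et al. (2023, Proposition 2.1) fill a convex function on $[0,1]$ to a given $L^2$ volume, and show that multiplying the volume by $c<1$ multiplies the depth by a factor between $c$ and $c^{2/3}$. This is a first-order bound for one cutting line of fixed slope. Our inequality is of second order, and it covers many interacting cuts and the optimization over $x$.

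Our proofs draw on several known ideas. The reduction to supporting hyperplanes at the payoffs appears in Armbruster and Delage (2015). Lemma 3.1 applies the inequality of Borell (1975) cell by cell, in the spirit of displacement convexity (McCann (1997)) along generalized geodesics (Ambrosio et al. (2008)). The identity in Lemma 4.1 is a form of the corresponding second variation. Section 4 also uses projective changes of variable, a familiar tool in centroid problems (see e.g. Izmestiev (2014)).

The remaining sections are arranged as follows. Section 2 defines the perturbation region and relates it to Hu's. Section 3 proves the joint concavity, its consequences and its converse. Section 4 characterizes the measures that admit the exponent $2/3$. Section 5 solves a portfolio problem in closed form.

## 2 Perturbation region

We begin with notation. Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior $\Theta^\circ$. Let $\mu$ be a probability measure on $\Theta$ whose density $m$ is continuous and positive on $\Theta^\circ$. Denote by $\|\cdot\|$ the norm of $L^q(\mu)$, where $1\le q<\infty$. "Increasing" means nondecreasing, componentwise when $d>1$. The reference $u_r$ is continuous, increasing and concave on $\Theta$, and

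$$\mathcal U(\epsilon):=\{u:\Theta^\circ\to\mathbb R\ \text{ increasing and concave}:\ \|u-u_r\|\le\epsilon\}.\tag{3}$$

The following assumption is in force throughout.

**(A1).** $\mathcal X$ is nonempty, compact and convex. Each $\xi_k:\mathcal X\to\Theta^\circ$ is continuous and has concave components.

**Proposition 2.1** *The minimum in (1) is attained, $f$ is continuous, and $f$ is decreasing and convex in $\epsilon$. Moreover,*

$$f(x,\epsilon)=\min\Big\{\sum_k p_k\,\ell_k(\xi_k(x)):\ \big\|(u_r-\min_k\ell_k)_+\big\|\le\epsilon\Big\},\tag{4}$$

*where the $\ell_k$ range over increasing affine functions. The same statements hold if monotonicity is dropped for $u_r$, $u$ and the $\ell_k$.*

**Proof:** Concave functions that are bounded in $L^1(\mu)$ are uniformly bounded and uniformly Lipschitz on compact subsets of $\Theta^\circ$ (Evans and Gariepy (1992), Section 6.3). By the Arzelà–Ascoli theorem and Fatou's lemma, $\mathcal U(\epsilon)$ is compact for locally uniform convergence and shrinks to $\{u_r\}$ as $\epsilon\downarrow0$. This gives attainment, equicontinuity in $x$, and continuity at $\epsilon=0$. Convexity in $\epsilon$, and hence continuity for $\epsilon>0$, follows from
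$$(1-\tau)\mathcal U(\epsilon_0)+\tau\,\mathcal U(\epsilon_1)\subseteq\mathcal U((1-\tau)\epsilon_0+\tau\epsilon_1).$$

Given $u\in\mathcal U(\epsilon)$, its supporting hyperplanes at the payoffs are feasible in (4) with the same objective value. Given feasible $\ell_k$, the function $\min\{u_r,\ell_1,\dots,\ell_K\}$ lies in $\mathcal U(\epsilon)$ and has no larger value. $\square$

Thus $\Pi$ is continuous, increasing and concave, with $\Pi(0)=0$. Also $\Pi(\epsilon)\ge\epsilon$, because $u_r-\epsilon\in\mathcal U(\epsilon)$.

We now compare (3) with the region of Hu (2013). There $d=1$, $q=2$, $\Theta=[0,\theta]$, and for a fixed $\rho\in(0,1)$ and $\epsilon_2>0$ the utilities must also satisfy

$$u(0)=0,\qquad u(\theta)=1,\qquad u(t)\le t^{1-\rho}/(1-\rho),\tag{5}$$

$$\Big|\int(u-u_r)\,d\mu\Big|\le\epsilon_2.\tag{6}$$

**Proposition 2.2** *In this setting, let $u_r$ satisfy (5), and let all payoffs lie in $[t_1,t_2]\subset(0,\theta)$. Let $\bar\epsilon$ be the smaller of the $L^2(\mu)$ distances between $u_r$ and its chord on $[0,t_1]$ and on $[t_2,\theta]$. If $\epsilon<\bar\epsilon$ and $\epsilon\le\epsilon_2$, then $f(x,\epsilon)$ is unchanged when (5) and (6) are imposed. It is also unchanged when $u$ is not required to be increasing.*

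**Proof:** Let $u$ be a minimizer among all concave functions in the ball. Let $\ell_k$ support $\min\{u,u_r\}$ at $\xi_k(x)$. These lines satisfy the constraint in (4), and $\ell_k\le u_r$ at $\xi_k(x)$.

Suppose that $\ell_k(0)<u_r(0)$. On $[0,t_1]$, the line $\ell_k$ then lies below the chord of $u_r$ over $[0,\xi_k(x)]$, and hence below the chord over $[0,t_1]$. This forces $\epsilon\ge\bar\epsilon$. So $\ell_k(0)\ge u_r(0)$, and similarly $\ell_k(\theta)\ge u_r(\theta)$.

The minimizer $\min\{u_r,\ell_1,\dots,\ell_K\}$ therefore satisfies (5). It is concave and largest at $\theta$, so it is increasing. Condition (6) follows from the Cauchy–Schwarz inequality. $\square$

We have $\bar\epsilon>0$ whenever $u_r$ is affine on neither end interval. Some restriction on $\epsilon$ is unavoidable. Under (5) the price is bounded, so it cannot be convex in a positive power of $\epsilon$ on all of $[0,\infty)$ unless it is zero.

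## 3 Model with a power-concave measure $\mu$

In this section we make the following assumption.

**(A2).** For some real $n\ge d$, the function $m^{1/(n-d)}$ is concave on $\Theta^\circ$. For $n=d$ this means that $\mu$ is uniform.

Write
$$N:=n+q,\qquad \alpha:=q/N,\qquad s:=\epsilon^\alpha.$$

We use the following theorem of Borell (1975). Let a measure $\nu$ on an open convex set $\Omega\subseteq\mathbb R^D$ have a positive density whose $1/r$-th power is concave, or a constant density if $r=0$. Then for nonempty open convex sets $H_0,H_1\subseteq\Omega$ and $0<\tau<1$,

$$\nu((1-\tau)H_0+\tau H_1)^{\frac1{D+r}}\ge(1-\tau)\,\nu(H_0)^{\frac1{D+r}}+\tau\,\nu(H_1)^{\frac1{D+r}}.\tag{7}$$

We first freeze the slopes in (4) and vary only the intercepts.

**Lemma 3.1** *Assume (A2). Fix $b_1,\dots,b_K\in\mathbb R^d$, and put $g_k(t):=u_r(t)-b_k\cdot t$ and*
$$G(a):=\int\max_k\,(g_k+a_k)_+^q\,d\mu,\qquad A_b(s):=\max\{p\cdot a:\ G(a)\le s^N\}.$$
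*Then $A_b$ is convex on $(0,\infty)$.*

**Proof:** Scenarios with equal slopes can be merged, since raising the smaller $a_k$ to the larger does not change $G$. A uniform change of $u_r$ by $\delta$ changes $A_b$ by at most $\delta$. We may therefore assume that the $b_k$ are distinct and that $u_r$ is strictly concave. Monotonicity is not used here.

The open convex cells
$$C_k(a):=\{t\in\Theta^\circ:\ a_k-b_k\cdot t>a_l-b_l\cdot t\ \text{ for all } l\ne k\}$$
are disjoint and cover $\Theta$ up to a null set. The level sets of each $g_k$ are null. Hence the convex function $G$ is differentiable.

Take $s_0,s_1>0$. The constraint bounds each $a_k$ from above, so there are maximizers $a^0,a^1$, with $G(a^i)=s_i^N$. Put
$$G_k^i(z):=\int_{C_k(a^i)}(g_k+z)_+^q\,d\mu,\qquad i=0,1.$$
The convex function $\sum_kG^i_k(a_k)$ has the same value and gradient as $G$ at $a^i$. By the Lagrange condition, this gradient is a positive multiple of $p$. Therefore every $C_k(a^i)$ is nonempty, and

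$$\sum_kG_k^i(z_k)\le s_i^N\quad\Longrightarrow\quad p\cdot z\le A_b(s_i).\tag{8}$$

For $\omega\ge0$, let $z_k^i(\omega)$ be the largest $z$ with $G_k^i(z)=\omega s_i^N$. This is a continuous, increasing and unbounded function of $\omega$.

Now fix $\tau\in(0,1)$, put $s_\tau:=(1-\tau)s_0+\tau s_1$, and take any $a$ with $G(a)\le s_\tau^N$. Let $\omega_k$ be the least $\omega\ge0$ such that
$$(1-\tau)z_k^0(\omega)+\tau z_k^1(\omega)\ge a_k,$$
and put $D_k:=(1-\tau)C_k(a^0)+\tau C_k(a^1)$. We claim that
$$\int_{D_k}(g_k+a_k)_+^q\,d\mu\ \ge\ \omega_ks_\tau^N.$$

This is trivial if $\omega_k=0$. Otherwise equality holds in the definition of $\omega_k$. Let $\nu$ have density $qy^{q-1}m(t)$ on $\Theta^\circ\times(0,\infty)$. A weighted geometric mean of positive concave functions is concave, so (7) applies with $D=d+1$ and $r=q-1+n-d$. Thus $D+r=N$. The sets
$$H_i:=\{(t,y):\ t\in C_k(a^i),\ 0<y<g_k(t)+z_k^i(\omega_k)\}$$
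have measure $\omega_ks_i^N$. By the concavity of $g_k$, the set $(1-\tau)H_0+\tau H_1$ lies under the graph of $g_k+a_k$ over $D_k$. Inequality (7) proves the claim.

The cells $C_k(a^0)$ and $C_k(a^1)$ are cut out by linear inequalities with the same normals. Hence $D_k\subseteq C_k((1-\tau)a^0+\tau a^1)$, and the $D_k$ are disjoint. Summing the claim gives
$$s_\tau^N\sum_k\omega_k\le G(a)\le s_\tau^N.$$
So $\sum_k\omega_k\le1$, and (8) applies to $z_k=z_k^i(\omega_k)$ for both $i$. It follows that $p\cdot a\le(1-\tau)A_b(s_0)+\tau A_b(s_1)$. $\square$

**Theorem 3.2** *Assume (A2). The function $(x,s)\mapsto f(x,s^{1/\alpha})$ is jointly concave on $\mathcal X\times[0,\infty)$. Consequently, $\Pi$ is a convex function of $\epsilon^\alpha$.*

**Proof:** Write $\ell_k(t)=b_k\cdot t-a_k$ in (4). Since $\epsilon^q=s^N$, we obtain for $s>0$
$$f(x,s^{1/\alpha})=\min_{b_1,\dots,b_K\ge0}\Big\{\sum_kp_k\,b_k\cdot\xi_k(x)-A_b(s)\Big\}.$$
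By (A1) and Lemma 3.1, the expression in braces is jointly concave for each $b$. So is the minimum, and continuity extends this to $s=0$. Maximizing over $x$ preserves concavity in $s$. $\square$

We next derive what the two opposite curvature bounds imply for decisions.

**Corollary 3.3** *Assume (A2). Let $\epsilon>0$, and let $x_\epsilon$ be any optimal solution of (1).*

*(a) The price is continuously differentiable on $(0,\infty)$, the function $\epsilon^{1-\alpha}\Pi'(\epsilon)$ is increasing, and*
$$\alpha\le\epsilon\,\Pi'(\epsilon)/\Pi(\epsilon)\le1.$$

*(b) The loss under the reference utility satisfies $L(x_\epsilon,0)\le(1-\alpha)\Pi(\epsilon)$.*

*(c) If the true tolerance is $\lambda\epsilon$, then $L(x_\epsilon,\lambda\epsilon)\le R(\lambda)\,\Pi(\lambda\epsilon)$, where*
$$R(\lambda):=\begin{cases}(1-\alpha+\alpha\lambda)^{1/\alpha}/\lambda,&0<\lambda\le1,\\[2pt] \alpha\lambda/(\lambda^\alpha-1+\alpha),&\lambda\ge1.\end{cases}$$

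**Proof:** Concavity in $\epsilon$ gives $\Pi'_+\le\Pi'_-$, and convexity in $\epsilon^\alpha$ gives the reverse inequality. The rest of (a) follows from these two properties and $\Pi(0)=0$.

Put $e:=\epsilon\Pi'(\epsilon)/\Pi(\epsilon)$. The concave function $L(x_\epsilon,\cdot)$ lies above $\Pi$ and touches it at $\epsilon$, so its only supergradient there is $\Pi'(\epsilon)$. For all $\lambda\ge0$, this and Theorem 3.2 give

$$L(x_\epsilon,\lambda\epsilon)\le\Pi(\epsilon)\,[1+e(\lambda-1)],\tag{9}$$

$$\Pi(\lambda\epsilon)\ge\Pi(\epsilon)\,[1+e(\lambda^\alpha-1)/\alpha].\tag{10}$$

Taking $\lambda=0$ in (9) proves (b). For $\lambda\ge1$, the ratio of the two right sides is increasing in $e$ and equals $R(\lambda)$ at $e=1$. For $\lambda<1$, put $t:=(1-\alpha+\alpha\lambda)^{1/\alpha}\in[\lambda,1]$. Then (9), inequality (10) at $t$, and the concavity of $\Pi$ give
$$L(x_\epsilon,\lambda\epsilon)\le\Pi(t\epsilon)\le(t/\lambda)\,\Pi(\lambda\epsilon).\qquad\square$$

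**Remark 3.4**

1. For uniform $\mu$, the exponent cannot be increased for any $d$ and $q$. Take a sure payoff $c$ and $u_r(t)=b\cdot t-|t-c|$, with all components of $b$ at least $1$. For small $\epsilon$, symmetry shows that the worst cut has slope $b$. Hence $\Pi(\epsilon)$ is a constant multiple of $\epsilon^{q/(d+q)}$.
2. Suppose that achieving tolerance $\epsilon$ through elicitation costs $C\epsilon^{-2}$. By Theorem 3.2, choosing the decision and the tolerance together is a convex program in $(x,s)$.

A binding symmetry condition, without the normalization (5), changes the inequality in an explicit way.

**Corollary 3.5** *Assume (A2) and $q=2$. Let $\Pi_0$ be the price when the condition $\int(u-u_r)\,d\mu=0$ is added to (3). If $0<\epsilon<\tilde\epsilon$, and $\beta,\tilde\beta>0$ are supergradients of $\Pi_0$ at these points, then*
$$\epsilon\,(1+\beta^2)^{1+1/n}/\beta\ \le\ \tilde\epsilon\,(1+\tilde\beta^2)^{1+1/n}/\tilde\beta.$$

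**Proof:** Write $u=u^0-c$, where $u^0-u_r$ has mean zero. Then $\|u-u_r\|^2=\|u^0-u_r\|^2+c^2$. The loss for the restricted region is convex in $x$ and concave in the tolerance, so the minimax theorem gives
$$\Pi(\delta)=\max\{c+\Pi_0(z):\ c^2+z^2\le\delta^2,\ z\ge0\}.$$
Hence $\Pi(\delta)\le\Pi_0(\epsilon)-\beta\epsilon+\delta\sqrt{1+\beta^2}$, with equality at $\delta=\epsilon\sqrt{1+\beta^2}/\beta$. At this point $\Pi'(\delta)=\sqrt{1+\beta^2}$. The point $\delta$ increases when $(\epsilon,\beta)$ is replaced by $(\tilde\epsilon,\tilde\beta)$. Finally, $\delta\,\Pi'(\delta)^{(n+2)/n}$ is increasing by Corollary 3.3(a). $\square$

We now prove the converse of Theorem 3.2 in the basic case. Together, the two theorems identify the closure of the set of rescaled price functions.

**Theorem 3.6** *Let $d=1$, $q=2$, and let $\mu$ be uniform on $[0,1]$. Let $g$ be continuous and increasing on $[0,1]$, concave in $z$ and convex in $z^{2/3}$, with $g(0)=0$. For every $\delta>0$, there are an instance with three scenarios and constants $\eta,\gamma>0$ such that*
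$$g(z)\le\Pi(\eta z)/\gamma\le g(z)+\delta\qquad\text{for all } z\in[0,1].$$
*For any given $\epsilon_2>0$, this can also be achieved with (5) and (6) imposed.*

**Proof:** If $g\equiv0$, take $\gamma$ large. Otherwise, as in Corollary 3.3(a), $g$ is differentiable on $(0,1]$, $g'>0$, and $zg'(z)^3$ is increasing.

We first represent $g$ by a convex function. Put $r_1:=g'(1)^{-2}$, $h(0):=0$, and
$$h(r):=\max_{0\le z\le1}\{g(z)-zr^{-1/2}\},\qquad0<r\le r_1.$$
The function $h$ is continuous and increasing, and it is locally Lipschitz for $r>0$. For almost every $r$ we have $h'(r)=zr^{-3/2}/2$, where $z$ is a maximizer. Maximizers increase with $r$, and each is either zero or satisfies $g'(z)=r^{-1/2}$. In the second case $h'(r)=zg'(z)^3/2$. Hence $h$ is convex.

For $z\in(0,1]$ and $r=g'(z)^{-2}$, the function $h(x)+zx^{-1/2}$ attains its minimum $g(z)$ at $x=r$. By the convexity of $h$,

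$$h(x)+zr^{-1/2}-\tfrac12zr^{-3/2}(x-r)\ge g(z)\qquad\text{for all }x\in[0,r_1].\tag{11}$$

We next construct the instance. Let $u_r$ be strictly increasing, concave and piecewise linear, with kinks exactly at $1/5$, $c:=2/5$ and $4/5$. Choose it close enough to the identity to satisfy (5). Denote its slopes to the left and right of $c$ by $\beta+\kappa$ and $\beta-\kappa$. For a small $\zeta>0$, put
$$\gamma:=\zeta^2,\qquad \eta:=\frac{9\gamma\sqrt\zeta}{2\sqrt2},\qquad \mathcal X:=[0,r_1],$$
and take the equally likely payoffs
$$\xi_1=c-\zeta x,\qquad\xi_2=c+\zeta x,\qquad\xi_3=\frac35+\frac{2\kappa\zeta x-3\gamma h(x)}{\beta-\kappa}.$$
For small $\zeta$, Assumption (A1) holds, $3\zeta r_1<1/10$, and $\xi_3\in[1/2,7/10]$. Direct substitution gives $L(x,0)=\gamma h(x)$.

Fix $z\in(0,1]$, and put $r:=g'(z)^{-2}$, $y:=\zeta r$ and $\epsilon:=\eta z$. Let $\Lambda$ be the symmetric triangular density on $[c-3y,c+3y]$. Its two halves have barycenters $c\pm y$, and $\|\Lambda\|^2=2/(9y)$.

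For $u\in\mathcal U(\epsilon)$, the function $w:=u_r-u$ is convex on each linear piece of $u_r$. At $x=r$, the Jensen and Cauchy–Schwarz inequalities give
$$\tfrac13\big(w(\xi_1)+w(\xi_2)\big)\le\tfrac23\int w\Lambda\,dt\le\tfrac23\,\epsilon\|\Lambda\|=\gamma zr^{-1/2}.$$
Averaging over an interval of length $1/5$ centered at $\xi_3$ gives $w(\xi_3)\le\sqrt5\,\epsilon$. Hence
$$\Pi(\eta z)/\gamma\le h(r)+zr^{-1/2}+\eta/\gamma=g(z)+\eta/\gamma,$$
and $\eta/\gamma\to0$ as $\zeta\to0$.

For the lower bound, take $w:=\epsilon\Lambda/\|\Lambda\|$. This tent has height $\frac94\gamma zr^{-1/2}$ and absolute slope $\frac34\zeta zg'(z)^3\le\frac34\zeta g'(1)^3$. For small $\zeta$ the slope is less than $\kappa$, so $u_r-w\in\mathcal U(\epsilon)$. For every $x\in\mathcal X$,
$$\frac{L(x,\epsilon)}{\gamma}\ge h(x)+\frac32\,zr^{-1/2}\Big(1-\frac{x}{3r}\Big)\ge g(z),$$
where the last step is (11).

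Finally, all payoffs lie in $[3/10,7/10]$, so $\bar\epsilon>0$ independently of $\zeta$. Since $\eta\to0$, Proposition 2.2 gives the last assertion. $\square$

## 4 Model with a general measure $\mu$

Under (A2), a concentrated density needs a large $n$ and gets a small exponent. We now show that this loss can be avoided for a fixed lottery. Throughout this section $d=1$, $q=2$, $\Theta=[0,1]$, and
$$\psi:=m^{-1/4}.$$
For a continuous concave $u_r$ and payoffs $y_k\in(0,1)$, define

$$\pi(\epsilon):=\max\Big\{\sum_kp_k\,(u_r-u)(y_k):\ u\text{ concave},\ \|u-u_r\|\le\epsilon\Big\}.\tag{12}$$

In the range of Proposition 2.2, this is also the price in Hu's model when $\mathcal X$ is a single point.

If $\psi$ is convex, it has limits in $(0,\infty]$ at $0$ and $1$, since a zero limit would make $m$ nonintegrable. In that case $m$ extends continuously to $[0,1]$.

Two lemmas prepare the main theorem. A dot denotes differentiation in $\sigma$.

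**Lemma 4.1** *Let $I_1,\dots,I_K$ be consecutive compact intervals of positive length, and let $\sigma_k$ be the common endpoint of $I_k$ and $I_{k+1}$. Let $W$ be continuous on their union, concave on each $I_k$, and positive in the interior of each $I_k$. Put $\mathcal J:=\{k<K:W(\sigma_k)>0\}$. For $k\in\mathcal J$, suppose that $W$ has finite one-sided derivatives at $\sigma_k$ and that $\dot W(\sigma_k+)-\dot W(\sigma_k-)\le J_k$, where $J_k>0$. Define*
$$B(v):=\sum_kv_k\int_{I_k}W\,d\sigma,\qquad Q(v):=\sum_kv_k^2|I_k|+\sum_{k\in\mathcal J}\frac{W(\sigma_k)}{J_k}(v_{k+1}-v_k)^2.$$
*Then there is $v\in\mathbb R^K$ with $B(v)=Q(v)\ge\frac34\int W^2\,d\sigma$.*

**Proof:** Let $v$ maximize $2B-Q$. Then $B(v)=Q(v)$. Put $j_k:=W(\sigma_k)(v_{k+1}-v_k)/J_k$ for $k\in\mathcal J$, and $j_k:=0$ for the other $k\in\{0,\dots,K\}$. The first-order conditions read
$$\int_{I_k}(v_k-W)\,d\sigma=j_k-j_{k-1}.$$
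So there is a Lipschitz function $j$ with $dj/d\sigma=v_k-W$ on $I_k$, taking the values $j_{k-1}$ and $j_k$ at the ends of $I_k$. In terms of $j$,
$$Q(v)=\int\Big(W+\frac{dj}{d\sigma}\Big)^2d\sigma+\sum_{k\in\mathcal J}\frac{J_k\,j_k^2}{W(\sigma_k)}.$$

Put $\Phi:=Wj+\dot Wj^2/W$. In the interior of each $I_k$ we have, in the sense of measures,
$$\Big(W+\frac{dj}{d\sigma}\Big)^2-\frac34W^2-\dot\Phi=\Big(\frac W2+\frac{dj}{d\sigma}-\frac{j\dot W}{W}\Big)^2-\frac{j^2\ddot W}{W}\ \ge\ 0.$$

By concavity and positivity, $|\dot W|/W$ is at most the reciprocal of the distance to the nearer end of $I_k$. Hence $\Phi\to0$ at every endpoint where $j$ vanishes. For $k\in\mathcal J$,
$$\Phi(\sigma_k-)-\Phi(\sigma_k+)\ge-J_k\,j_k^2/W(\sigma_k).$$
Integrating over the intervals and summing gives the result. $\square$

The next lemma removes the weight $m$ on one interval without destroying concavity.

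**Lemma 4.2** *Let $\psi$ be convex. Let $w$ be a $C^2$ function on a nondegenerate compact interval $C\subseteq[0,1]$, with $w''<0$ on $C$ and $w>0$ in its interior. There is an affine function $T$, positive on $C$, with the following properties.*

*(a) The ratio $w/T$ is a concave function of the variable $\sigma$ defined by $d\sigma=T^2d\mu$.*

*(b) At the left endpoint of $C$ we have $T'/T\ge\psi'_+/\psi$, and at the right endpoint $T'/T\le\psi'_-/\psi$, whenever the endpoint lies in $(0,1)$.*

**Proof:** Let $c$ maximize $w/\psi$ on $C$, with maximum $M>0$. The convex function $\psi-w/M$ attains its minimum $0$ on $C$ at $c$. Let $T$ be the supporting line of $\psi$ at $c$ whose slope is $w'(c)/M$ if $c$ is interior to $C$. If $c$ is an endpoint, use the one-sided derivative of $\psi$ from within $C$, which is finite by the optimality of $c$. In both cases
$$w/M\le T\le\psi\quad\text{on }C,$$
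with equality at $c$. The strict concavity of $w$ makes the first inequality strict away from $c$. Hence $T>0$ on $C$.

The ratio $\psi/T$ is quasiconvex and smallest at $c$. It therefore decreases up to $c$ and increases afterwards. Together with the choice of slope at an endpoint, this proves (b).

Similarly, $w/T$ increases up to $c$ and decreases afterwards. So $S:=w'T-wT'$ is nonnegative before $c$ and nonpositive after $c$. It is decreasing, because $S'=w''T$. It follows that
$$\frac{d}{d\sigma}\,\frac wT=\frac{S}{T^4m}=S\cdot\Big(\frac\psi T\Big)^4$$
is decreasing on all of $C$, which proves (a). $\square$

**Theorem 4.3** *The price $\pi$ in (12) is a convex function of $\epsilon^{2/3}$ on $[0,\infty)$ for every continuous concave $u_r$ and every finite lottery in $(0,1)$ if and only if $m^{-1/4}$ is convex on $(0,1)$. If $m^{-1/4}$ is not convex, the property fails on every interval $[0,\epsilon_0]$ for some sure payoff and some reference, even when monotonicity, (5) and (6) are imposed.*

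**Proof:** We first prove sufficiency. By (4), a uniform change of $u_r$ by $\delta$ changes $\pi$ by at most $2\delta$. We may therefore assume that $u_r$ is $C^2$ with $u_r''<0$ on $[0,1]$.

*Step 1: the optimal lines.* Fix $\epsilon>0$, and take optimal lines in (4) without the monotonicity requirement. Merge scenarios that share a line into one scenario located at their mean. We use only perturbations that keep merged scenarios on a common line, and for these the change in the objective is unaffected by merging.

The lines $\ell_k$ are now distinct. Put $w:=(u_r-\min_k\ell_k)_+$, so that $\|w\|=\epsilon$. Let $C_k$ be the interval on which $\ell_k$ is strictly below $u_r$ and all other lines. The function $\|w\|^2$ is convex and differentiable in the coefficients of the lines. The Lagrange condition gives $\lambda>0$ such that

$$\int_{C_k}w\,\ell\,d\mu=\lambda\,p_k\,\ell(y_k)\qquad\text{for every affine }\ell\text{ and every }k.\tag{13}$$

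In particular, each $C_k$ has positive length. Number these cells from left to right.

Call a common endpoint $t_k$ of $C_k$ and $C_{k+1}$ a junction if $w(t_k)>0$. At a junction, $w'$ jumps up by $\Delta_k:=\ell_k'-\ell_{k+1}'>0$. Since no cell is empty, exactly two lines are lowest at a junction, and only one line is lowest at an end of $[0,1]$. Every endpoint of a cell is a junction, a zero of $w$, or an end of $[0,1]$.

*Step 2: a change of variable.* Apply Lemma 4.2 on the closure of each cell. Multiply the resulting affine functions by positive constants to obtain functions $\Gamma_k$ that agree at the junctions. Write $\Gamma:=\Gamma_k$ on $C_k$. By Lemma 4.2(b), at each junction,
$$\Gamma_k'/\Gamma\le\psi'_-/\psi\le\psi'_+/\psi\le\Gamma_{k+1}'/\Gamma.$$

Put $d\sigma=\Gamma^2d\mu$ on the cells and $W:=w/\Gamma$. Then $\int W^2d\sigma=\epsilon^2$, and $W$ is concave in $\sigma$ on each cell. At a junction, $\dot W$ jumps by
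$$\frac{\Delta_k\Gamma-w\,(\Gamma_{k+1}'-\Gamma_k')}{\Gamma^4m}\ \le\ \frac{\Delta_k}{\Gamma^3m}=:J_k.$$
Lemma 4.1 provides $v$ with $B(v)=Q(v)=\chi\epsilon^2$, where $\chi\ge3/4$.

*Step 3: a second-order expansion.* Replace each $\ell_k$ by $\ell_k-\tau v_k\Gamma_k$. By (13), the objective in (12) increases by exactly $\tau\chi\epsilon^2/\lambda$. We claim that the squared norm in (4) becomes

$$\epsilon^2+2\tau B(v)+\tau^2Q(v)+o(\tau^2).\tag{14}$$

Integrating over the original cells gives all of (14) except the junction terms of $Q$. The concave function $\min\{u_r-\ell_k,\ \min_{l\ne k}(\ell_l-\ell_k)\}$ is positive exactly on $C_k$, so it changes sign at a nonzero rate. Hence the cell endpoints move by $O(\tau)$. Near a zero of $w$, this changes the integral by $O(\tau^3)$.

Near a junction, the two competing branches of $w$ differ by
$$\Delta_k(t-t_k)+\tau(v_{k+1}\Gamma_{k+1}-v_k\Gamma_k).$$
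Moving the junction to their new crossing adds
$$\tau^2\,\frac{w\,m\,\Gamma^2}{\Delta_k}\,(v_{k+1}-v_k)^2+o(\tau^2),$$
with the coefficient evaluated at $t_k$. This coefficient equals $W/J_k$, which proves (14).

Let $s_0:=\epsilon^{2/3}$, and let $s(\tau)$ be the cube root of the perturbed squared norm. Then
$$\frac{s(\tau)}{s_0}=1+\frac{2\chi}{3}\,\tau+\frac\chi3\Big(1-\frac{4\chi}{3}\Big)\tau^2+o(\tau^2).$$
The coefficient of $\tau^2$ is nonpositive. So the function $P(s):=\pi(s^{3/2})$ satisfies
$$P(s)\ge P(s_0)+\beta\,(s-s_0)+o\big((s-s_0)^2\big)\qquad\text{as }s\to s_0$$
for some constant $\beta$.

This holds at every $s_0>0$. For $\delta>0$, the continuous function $P(s)+\delta s^2$ minus any affine function therefore has no local maximum in $(0,\infty)$. Hence $P(s)+\delta s^2$ is convex. Letting $\delta\downarrow0$ proves sufficiency.

*Step 4: necessity.* Suppose that $\psi$ is not convex. It then exceeds one of its chords, so a strictly concave parabola touches it from above, locally, at some $c\in(0,1)$. Taking the tangent of this parabola gives $\omega\in\mathbb R$ such that
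$$m(t)>m(c)\,\big(1+\omega(t-c)\big)^{-4}\qquad\text{for all }t\ne c\text{ near }c.$$

Take the sure payoff $c$. Let $u_r$ be increasing, concave and piecewise linear, satisfy (5), and have a kink at $c$ and another on each side of $c$. Let $2\kappa$ be the drop in slope at $c$. For a line $\ell$ with $(u_r-\ell)(c)=a$, there is $b$ such that, near $c$,
$$u_r-\ell=a-\kappa|t-c|-b(t-c).$$
The substitution $\sigma=(t-c)/(1+\omega(t-c))$ gives
$$\frac{\big(a-\kappa|t-c|-b(t-c)\big)_+^2}{(1+\omega(t-c))^4}\,dt=\big(a-\kappa|\sigma|-(b+a\omega)\sigma\big)_+^2\,d\sigma.$$

Integrate the right side over a small fixed symmetric interval. The result is convex and even in $b+a\omega$. For small $a>0$, it is therefore at least its value $2a^3/(3\kappa)$ at $b+a\omega=0$. Applying this to the optimal line gives, for small $\epsilon>0$,
$$\epsilon^2>\frac{2m(c)}{3\kappa}\,\pi(\epsilon)^3.$$

On the other hand, the line with $b=0$ has squared norm $(1+o(1))\,2m(c)a^3/(3\kappa)$ as $a\downarrow0$. So $\pi(\epsilon)/\epsilon^{2/3}$ tends to $(3\kappa/(2m(c)))^{1/3}$ and stays strictly below this limit. This is impossible for a convex function of $\epsilon^{2/3}$ that vanishes at $0$. Proposition 2.2 transfers the example to the model with monotonicity, (5) and (6). $\square$

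If $m=e^{-V}$ with $V$ convex, then $\psi=e^{V/4}$ is convex. Thus Theorem 4.3 covers every log-concave density, however concentrated. We do not know whether it has a counterpart for $d\ge2$.

## 5 Case Study: A Two-Scenario Portfolio Problem

We now solve an instance of (1) in closed form. Let $\Theta=[0,2]$, let $\mu$ be uniform, and let $q=2$. An investor with unit wealth chooses a stake $x\in[0,1/6]$. The final wealth is $1-x$ with probability $1/3$ and $1+2x$ with probability $2/3$.

The reference utility has slope $\beta_-$ below $1$ and slope $\beta_+$ above $1$, where $\beta_->4\beta_+>0$. With $D:=(\beta_--4\beta_+)/3$, we have $L(x,0)=Dx$. The reference investor therefore stakes nothing.

The triangular density on $[1-3x,1+6x]$ with peak at $1$ has masses $1/3$ and $2/3$ on the two sides of the peak. The barycenters of the two sides are the two payoffs. As in the proof of Theorem 3.6,
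$$L(x,\epsilon)\le Dx+\epsilon\sqrt{8/(27x)}.$$
For $0<\epsilon\le D/4$, the right side is smallest at
$$x_\epsilon=\tfrac13\,(2\epsilon^2/D^2)^{1/3},$$
where it equals $3Dx_\epsilon$.

Conversely, let $w$ be the tent on $[1-3x_\epsilon,1+6x_\epsilon]$ with height $3Dx_\epsilon$ at $1$. Then $\|w\|=\epsilon$. The successive slopes of $u_r-w$ are $\beta_-$, $\beta_--D$, $\beta_++D/2$ and $\beta_+$, so this function is increasing and concave. It gives $L(x,\epsilon)\ge3Dx_\epsilon$ for every $x$. Hence $x_\epsilon$ is optimal, and
$$\Pi(\epsilon)=(2D\epsilon^2)^{1/3},\qquad L(x_\epsilon,0)=\tfrac13\,\Pi(\epsilon).$$
The robust investor accepts a gamble that the reference investor rejects. Both the exponent in Theorem 3.2 and the constant in Corollary 3.3(b) are attained.

Table 1 evaluates Corollary 3.3 for three single-attribute regions of the form (3). The second row uses the $L^1$ distance, which for normalized utilities is the Kantorovich distance up to scale. The third uses the beta measure of Hu (2013), which satisfies (A2) with $n=6$.

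**Table 1: Guarantees for optimized decisions (last two columns rounded up)**

| Measure | $q$ | $\alpha$ | Bound on $L(x_\epsilon,0)/\Pi(\epsilon)$ | $R(1/2)$ | $R(2)$ |
|---|---|---|---|---|---|
| Uniform | 2 | 2/3 | 1/3 | 1.089 | 1.064 |
| Uniform | 1 | 1/2 | 1/2 | 1.125 | 1.094 |
| Beta(6,6) | 2 | 1/4 | 3/4 | 1.173 | 1.139 |

The beta density is log-concave, so Theorem 4.3 improves its exponent from $1/4$ to $2/3$ for the fixed-lottery price (12). The numerical experiment in Hu (2013) imposes (5) and takes $\epsilon_2$ far smaller than $\epsilon$. It falls outside Proposition 2.2, and we make no claim about it.
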